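\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\Prob}{\boldsymbol{P}}
\newcommand{\V}{\tilde{V}}

\begin{document}
\title{A Short Proof of the Peak Age Formula for Non-Preemptive
M/G/1 Priority Queues with LCFS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single server that processes $k$ Poisson streams of packets
under non-preemptive static priorities, where each stream has a general
service time distribution with finite mean. For infinite buffers, total
load below one, and Last Come First Serve (LCFS) within each queue, Xu
and Gautam found the expected Peak Age of Information (PAoI) of every
queue. We give a short proof of their formula under the same
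assumptions. A packet lowers the age exactly when the server turns to
its queue before the next packet arrives there. This reduces PAoI to one
Laplace transform, which we obtain from one balance equation. As a
separate application, we derive the exact PAoI when each buffer holds
only the newest waiting packet.
\end{abstract}

\section{Introduction\label{sec:intro}}

Age of Information (AoI) measures how old the data available to a
decision maker are. It is of interest whenever sensors report to a
shared processor, and priorities arise when some reports are more
pressing than others. The age of a source at time $t$ is $t$ minus the
latest arrival time among its processed packets. We call a packet
\emph{informative} if it enters service before every later packet of its
source, since only these packets lower the age. Let $r_n$ and $C_n$ be
the arrival and completion times of the $n^{th}$ informative packet of
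source $i$. The corresponding age peak is $C_n-r_{n-1}$, and the Peak
Age of Information (PAoI) of the source is
\[
\E[A_i]=\lim_{n\to\infty}\E[C_n-r_{n-1}].
\]

We work with the model of Xu and Gautam \cite{xu}. Packets arrive at
queues $1,\dots,k$ in independent Poisson streams with rates
$\lambda_j>0$. Service times are independent of each other and of the
arrivals. Those of queue $j$ are identically distributed, with finite
mean $1/\mu_j$ and Laplace--Stieltjes transform (LST) $\psi_j$. The
system starts empty and service is never interrupted. Whenever the
server is free, it takes the newest packet of the non-empty queue with
the smallest index. Thus each queue is served Last Come First Serve
(LCFS).

For infinite buffers and $\rho=\sum_j\lambda_j/\mu_j<1$, Theorem~7 of
\cite{xu} gives $\E[A_i]$ for every $i$ and $k$. Our objective is a
simpler proof of this theorem. The paper makes two contributions:
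\begin{enumerate}
\item We prove the theorem in full from two short lemmas. The first
expresses PAoI through the LST of the time until the server can turn to
queue $i$. The second finds this LST by equating the rates at which a
bounded process rises and falls.
\item We apply the same two steps to the system in which each queue has
one waiting place and new arrivals replace waiting packets. This gives
its exact PAoI for any $k$ and any service time distributions with
finite means.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work and compares the proofs.
Section~\ref{sec:infinite} contains the whole proof of the theorem.
Section~\ref{sec:one} treats buffers of size one, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work\label{sec:related}}

Kaul et al.\ \cite{kaul} analyzed AoI in elementary queues, and Costa et
al.\ \cite{costa} introduced the peak age. Chen and Huang \cite{chen}
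found the PAoI of the non-preemptive M/M/1 LCFS queue with delivery
errors by conditioning on an arrival being informative. Inoue et al.\
\cite{inoue} treated the single-class M/G/1 LCFS queue. They also
recorded that PAoI is the mean gap between informative arrivals plus the
mean delay of informative packets \cite[Eqs.~(20), (28)]{inoue}. A
tagged packet was recently used to compute PAoI for parallel servers in
\cite{parallel}. Our Lemma~\ref{lem:tag} carries these ideas over to
priority queues.

Waiting times in priority queues with LCFS were obtained by Durr
\cite{durr}; see also Kella and Yechiali \cite{kella}. The transform in
our Lemma~\ref{lem:balance} is implicit in this classical theory, and we
do not claim it as new. We derive it directly, using the branching
argument for busy periods due to Tak\'acs \cite{takacs} and the rate
conservation principle surveyed by Miyazawa \cite{miyazawa}.

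The only earlier proof of the multi-class PAoI formula that we know is
that of Xu and Gautam \cite{xu}. It attaches a virtual one-packet buffer
to each queue and studies the periods during which this buffer is full.
The mean of these periods comes from Little's law. Their transform comes
from dividing the server's busy time into two types of busy periods,
computing the frequency and mean length of each type, and correcting for
busy periods in which the buffer stays empty. Along the way there are
three calculations with Poisson order statistics and a limit by
L'Hospital's rule. Our proof needs none of these steps. It keeps only
the busy period equation, which is part of the statement of the theorem.

For buffers of size one with replacement, \cite{xu} gives an exact
procedure for exponential service times. It also gives an upper bound
when all queues share one general service time distribution, using
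results of Takenaka \cite{takenaka}. Xu et al.\ \cite{vacation} studied
PAoI in single-buffer vacation and polling systems. Karasakal et al.\
\cite{karasakal} treated the priority model with exponential service and
periodic rates.

\section{Infinite Buffer Size\label{sec:infinite}}

In this section we assume $\rho<1$ and fix a queue $i$. We use three
textbook facts.
\begin{itemize}
\item The system regenerates whenever it empties, and a cycle has finite
mean length and a finite mean number of packets. Long-run averages
therefore exist almost surely and equal steady-state expectations.
Services of queue $j$ start at rate $\lambda_j$, and the server is idle
a fraction $1-\rho$ of the time \cite{asmussen}.
\item The state found by the arrivals of each Poisson stream has the
time-average distribution (PASTA) \cite{wolff}.
\item Suppose a non-negative regenerative sequence has aperiodic cycle
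lengths with finite mean, and its sums over a cycle and over the initial
delay have finite means. Then its expectations converge to its long-run
average (the discrete renewal theorem) \cite{asmussen}.
\end{itemize}

\subsection{Analysis of a Tagged Packet}

Call the packets of queues $1,\dots,i-1$ \emph{urgent}. If the server is
busy at time $t$, let $R(t)$ be the time until the first service
completion that leaves no urgent packet waiting. If it is idle, let
$R(t)=0$. Thus $R(t)$ is the time until the server can turn to queue
$i$. Let $\phi(s)=\E[e^{-sR}]$ be its LST in steady state.

\begin{lem}\label{lem:tag}
The fraction of packets of queue $i$ that are informative is
$\phi(\lambda_i)$, and
\begin{equation}
\E[A_i]=\frac{1}{\mu_i}+\frac{1}{\lambda_i\phi(\lambda_i)}
-\frac{\phi'(\lambda_i)}{\phi(\lambda_i)}.\label{eq:tag}
\end{equation}
\end{lem}
\begin{IEEEproof}
Tag a packet of queue $i$ in steady state. Let $R$ be the value of
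$R(t)$ just before it arrives, and let $X$ be the time until the next
arrival at queue $i$. The variable $R$ depends only on the state found
and on later urgent packets. Hence it is independent of $X$, and by
PASTA its LST is $\phi$.

After time $R$ the server takes the newest packet of queue $i$. If
$X>R$, this is the tagged packet, which is then informative and has
waited $R$. If $X<R$, a later packet is served first. So informative
packets form a fraction
\[
\Prob(X>R)=\E[e^{-\lambda_iR}]=\phi(\lambda_i),
\]
and their average waiting time is
\[
\E[R\mid X>R]=\frac{\E[Re^{-\lambda_iR}]}{\phi(\lambda_i)}
=-\frac{\phi'(\lambda_i)}{\phi(\lambda_i)}.
\]

The peak $C_n-r_{n-1}$ is the sum of the gap $r_n-r_{n-1}$, the waiting
time $G_n$ of the $n^{th}$ informative packet, and its service time.
Informative packets arrive at rate $\lambda_i\phi(\lambda_i)$, so the
average gap is the reciprocal of this rate. Their service times are
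i.i.d.\ with mean $1/\mu_i$, because being informative is settled when
service starts. The long-run average peak is therefore the right side of
\eqref{eq:tag}.

That this average equals the limit of the expected peaks is assumed in
\cite{xu}, and it follows from the renewal theorem. Indeed,
$(r_{n+1}-r_n,G_n)$ regenerates at each packet of queue $i$ that finds
the system empty. The cycle length has finite mean and equals one with
positive probability. The cycle sums have finite means because the
averages above are finite. The initial delay is distributed as the part
of a cycle after its first busy period, so its sums have finite means
too.
\end{IEEEproof}

\subsection{Exact Analysis for M/G/1 Queues with LCFS}

It remains to find $\phi$. As in \cite{xu}, the subscript $a$ refers to
the urgent packets and $b$ to all others, including those of queue $i$:
\begin{align*}
\lambda_a&=\sum_{j<i}\lambda_j, &
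\psi_a&=\sum_{j<i}\frac{\lambda_j}{\lambda_a}\psi_j, &
\rho_a&=\sum_{j<i}\frac{\lambda_j}{\mu_j},\\
\lambda_b&=\sum_{j\ge i}\lambda_j, &
\psi_b&=\sum_{j\ge i}\frac{\lambda_j}{\lambda_b}\psi_j.
\end{align*}
Let $P_a$ and $P_b$ be service times with LSTs $\psi_a$ and $\psi_b$.
Let $\V_a$ be the LST of the busy period of an M/G/1 queue fed only by
urgent packets. For $s>0$ put
\begin{equation}
\theta=\theta(s)=s+\lambda_a-\lambda_a\V_a(s),\quad
\V_b(s)=\psi_b(\theta).\label{eq:theta}
\end{equation}
For $i=1$ we have $\rho_a=0$ and $\theta=s$, and all terms belonging to
urgent packets are omitted below.

Let $U(t)$ be the remaining work of the packet in service plus the work
of all waiting urgent packets. Then $R(t)$ is the time needed to clear
$U(t)$ together with the urgent work that arrives meanwhile. This time
does not depend on the order of the work, so given $U=u$ we may do these
$u$ units first. During them a Poisson number of urgent packets with
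mean $\lambda_au$ arrives, and each adds an independent busy period.
Hence
\begin{equation}
\E[e^{-sR}\mid U=u]=e^{-su}e^{-\lambda_au(1-\V_a(s))}=e^{-\theta u}.
\label{eq:clear}
\end{equation}
Averaging \eqref{eq:clear} over the steady-state distribution of $U$,
and over that of $P_a$, gives respectively
\begin{equation}
\phi(s)=\E[e^{-\theta U}],\qquad \V_a(s)=\psi_a(\theta).
\label{eq:two}
\end{equation}
The second identity is the usual busy period equation. It determines
$\V_a(s)$, since $z\mapsto\psi_a(s+\lambda_a-\lambda_az)$ has slope at
most $\rho_a<1$ on $[0,1]$.

\begin{lem}\label{lem:balance}
For $s>0$,
\begin{equation}
s\phi(s)=(1-\rho)\theta+\lambda_b\bigl(1-\V_b(s)\bigr).
\label{eq:balance}
\end{equation}
\end{lem}
\begin{IEEEproof}
The process $Y(t)=e^{-\theta U(t)}$ stays in $[0,1]$, so its long-run
rates of increase and decrease are equal. By \eqref{eq:two} its time
average is $\phi(s)$. It changes in three ways.
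\begin{enumerate}
\item While the server is busy, $U$ falls at unit speed and $Y$ grows at
speed $\theta Y$. While the server is idle, $Y=1$. The rate of increase
is thus $\theta\,[\phi(s)-(1-\rho)]$.
\item An urgent arrival multiplies $Y$ by an independent factor
$e^{-\theta P_a}$. By PASTA, \eqref{eq:two} and \eqref{eq:theta}, this
decreases $Y$ at rate
$\lambda_a(1-\psi_a(\theta))\phi(s)=(\theta-s)\phi(s)$.
\item A packet of a queue $j\ge i$ affects $U$ only by starting service,
which requires $U=0$. If its service time is $P$, then $Y$ drops from
$1$ to $e^{-\theta P}$. These starts decrease $Y$ at rate
$\sum_{j\ge i}\lambda_j(1-\psi_j(\theta))=\lambda_b(1-\V_b(s))$.
\end{enumerate}
Therefore
\[
\theta\,[\phi(s)-(1-\rho)]=(\theta-s)\phi(s)+\lambda_b(1-\V_b(s)),
\]
and cancelling $\theta\phi(s)$ gives \eqref{eq:balance}.
\end{IEEEproof}

The two lemmas determine PAoI. What is left is to write the answer in
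the form given in \cite{xu}.

\begin{thm}[Xu and Gautam {\cite[Theorem 7]{xu}}]\label{thm:main}
Suppose that the buffers are infinite, each queue is served LCFS, and
$\rho<1$. Define
\[
\tau_a=\frac{\E[P_a]}{1-\rho_a},\quad
\tau_b=\frac{\E[P_b]}{1-\rho_a},\quad
\hat\lambda_a=\frac{\rho-\lambda_b\tau_b}{\tau_a},
\]
and
\begin{align*}
p_i={}&\hat\lambda_a\Bigl[\tau_a-\frac{1-\V_a(\lambda_i)}{\lambda_i}\Bigr]
+\lambda_b\Bigl[\tau_b-\frac{1-\V_b(\lambda_i)}{\lambda_i}\Bigr],\\
D_i={}&\hat\lambda_a\bigl[-\lambda_i\V_a'(\lambda_i)+\V_a(\lambda_i)-1\bigr]\\
&+\lambda_b\bigl[-\lambda_i\V_b'(\lambda_i)+\V_b(\lambda_i)-1\bigr],
\end{align*}
where $\V_a(s)=\psi_a(s+\lambda_a-\lambda_a\V_a(s))$ and
$\V_b(s)=\psi_b(s+\lambda_a-\lambda_a\V_a(s))$. Then
\begin{equation}
\E[A_i]=\frac{1}{\mu_i}+\frac{1}{\lambda_i(1-p_i)}
-\frac{D_i}{\lambda_i^2(1-p_i)}.\label{eq:main}
\end{equation}
\end{thm}
\begin{IEEEproof}
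Since $\lambda_a\E[P_a]=\rho_a$ and $\lambda_b\E[P_b]=\rho-\rho_a$, the
definition of $\hat\lambda_a$ reduces to
$\hat\lambda_a=(1-\rho)\lambda_a$. Substituting \eqref{eq:theta} into
\eqref{eq:balance} then gives
\[
\phi(s)=1-\rho+\hat\lambda_a\frac{1-\V_a(s)}{s}
+\lambda_b\frac{1-\V_b(s)}{s}.
\]
As $\hat\lambda_a\tau_a+\lambda_b\tau_b=\rho$, we have
$\phi(\lambda_i)=1-p_i$. Differentiating gives
$\phi'(\lambda_i)=D_i/\lambda_i^2$. So \eqref{eq:tag} is
\eqref{eq:main}.
\end{IEEEproof}

The proof also explains the three terms of \eqref{eq:main}. They are the
mean service time, the mean inter-arrival time and the mean waiting time
of the informative packets.

\subsection{Discussion of the Formula}

Putting $\phi(s)=g(s)/s$ in \eqref{eq:tag} gives a shorter expression.

\begin{cor}\label{cor:short}
Under the assumptions of Theorem~\ref{thm:main},
\[
\E[A_i]=\frac{1}{\mu_i}+\frac{1}{\lambda_i}
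+\frac{1-g'(\lambda_i)}{g(\lambda_i)},
\]
where $g(s)=(1-\rho)\theta(s)+\lambda_b[1-\psi_b(\theta(s))]$.
\end{cor}

For a single queue we drop the subscripts and have
$g(s)=(1-\rho)s+\lambda(1-\psi(s))$. The last term becomes
$(1/\mu+\psi'(\lambda))/(2-\rho-\psi(\lambda))$, in agreement with
\cite[Corollary 8]{xu}.

\section{Queues with Buffer Size One\label{sec:one}}

This section is a further application and is not needed for
Theorem~\ref{thm:main}. Each queue now has one waiting place, and a new
arrival replaces the packet in it. This system is denoted
M/G/1/1+$\sum1^*$ in \cite{xu}.

No condition on $\rho$ is needed. After any completion, the system
empties within $k$ further services with probability at least
$\prod_j\psi_j(\lambda_1+\dots+\lambda_k)>0$, so the regeneration cycles
have finite means. The proof of Lemma~\ref{lem:tag} applies unchanged,
as it does not matter whether an overtaken packet is kept. We write
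$R_i$ and $\phi_i$ for $R$ and $\phi$. Every served packet is now
informative, so the throughput of queue $j$ is
$\gamma_j=\lambda_j\phi_j(\lambda_j)$. The idle probability $\pi_0$
satisfies
\begin{equation}
\pi_0+\sum_{j=1}^k\gamma_j/\mu_j=1.\label{eq:norm}
\end{equation}

Suppose a service of queue $j$ starts with buffers $1,\dots,i-1$ empty.
Let $V_{i,j}$ be the time until the first completion that leaves them
empty, and let $\V_{i,j}$ be its LST. Then $\V_{1,j}=\psi_j$. A period
$V_{i+1,j}$ begins with a period $V_{i,j}$, which is independent of the
arrivals at queue $i$. It ends there if no such arrival has occurred,
and otherwise continues with an independent copy of $V_{i+1,i}$. Hence
\begin{align}
\V_{i+1,j}(s)={}&\V_{i,j}(s+\lambda_i)\nonumber\\
&+\bigl[\V_{i,j}(s)-\V_{i,j}(s+\lambda_i)\bigr]\V_{i+1,i}(s).
\label{eq:rec1}
\end{align}
Taking $j=i$ and solving gives
\begin{equation}
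\V_{i+1,i}(s)=\frac{\V_{i,i}(s+\lambda_i)}
{1-\V_{i,i}(s)+\V_{i,i}(s+\lambda_i)}.\label{eq:rec2}
\end{equation}
These equations determine every $\V_{i,j}$. Their first step, $i=1$,
appears in \cite[Section III-A]{xu}.

We now balance the increase and decrease of $e^{-sR_i(t)}$. While the
server is busy, $R_i$ falls at unit speed, so the rate of increase is
$s(\phi_i(s)-\pi_0)$. The process $R_i$ jumps only from zero. It does so
when a packet of a queue $j<i$ finds the server idle, at rate
$\lambda_j\pi_0$, and when a packet of a queue $j\ge i$ starts service,
at rate $\gamma_j$. For each $j$ the successive jumps are independent
copies of $V_{i,j}$. Therefore
\begin{align}
s\phi_i(s)={}&s\pi_0+\pi_0\sum_{j<i}\lambda_j\bigl(1-\V_{i,j}(s)\bigr)
\nonumber\\
&+\sum_{j\ge i}\gamma_j\bigl(1-\V_{i,j}(s)\bigr).\label{eq:phione}
\end{align}
At $s=\lambda_i$ the left side is $\gamma_i$, so
\begin{align}
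\gamma_i\V_{i,i}(\lambda_i)={}&\lambda_i\pi_0
+\pi_0\sum_{j<i}\lambda_j\bigl(1-\V_{i,j}(\lambda_i)\bigr)\nonumber\\
&+\sum_{j>i}\gamma_j\bigl(1-\V_{i,j}(\lambda_i)\bigr).\label{eq:tri}
\end{align}

\begin{thm}\label{thm:one}
In the M/G/1/1+$\sum1^*$ system with finite mean service times,
Equations \eqref{eq:norm}--\eqref{eq:tri} determine $\phi_i$, and the
PAoI of queue $i$ is given by \eqref{eq:tag} with $\phi=\phi_i$.
\end{thm}
\begin{IEEEproof}
Equations \eqref{eq:rec1} and \eqref{eq:rec2} give the transforms
$\V_{i,j}$. Since $\V_{i,i}(\lambda_i)>0$, Equation \eqref{eq:tri} gives
$\gamma_k/\pi_0,\dots,\gamma_1/\pi_0$ in turn. Then \eqref{eq:norm}
gives $\pi_0$, and \eqref{eq:phione} gives $\phi_i$.
Lemma~\ref{lem:tag} completes the proof.
\end{IEEEproof}

For example, take $k=2$, exponential service, and all arrival and
service rates equal to one. Then $\pi_0=1/11$, $\gamma_1=6/11$ and
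$\gamma_2=4/11$, which give $\E[A_1]=13/4$ and $\E[A_2]=17/4$. The
Markov chain procedure of \cite{xu} yields the same values.

\section{Concluding Remarks and Future Work\label{sec:conclusion}}

In both systems considered here, the PAoI of queue $i$ is determined by
its mean service time and by the value and slope of one LST at
$\lambda_i$. With infinite buffers and $\rho<1$, a single balance
equation gives this LST and hence the formula of Xu and Gautam. With
buffers of size one, the same approach gives an exact recursion. For
queue $i$ this recursion evaluates the service time transforms at up to
$2^{i-1}$ points, and a cheaper evaluation for large $k$ would be
useful. Our argument uses only the means of the three parts of a peak.
The distribution of the peak age depends on their joint law, which we
have not studied.

\end{document}
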